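\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\G}{G_\sigma \mathrm{SD}}
\DeclareMathOperator{\re}{Re}

\title{A Short Proof of the Topological Properties of\\ Gaussian Smoothed Sliced Probability Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian smoothed sliced divergence compares two distributions through their noisy one-dimensional projections. The main result of Rakotomamonjy, Alaya, Berar and Gasso (2021) is that it inherits from its base divergence the metric axioms and the metrization of weak convergence. Their argument for the second property rests on a theorem about unsmoothed slicing, which is proved by mollification and, in one direction, requires a bounded base divergence. We give a direct proof. One implication comes from the Cauchy--Schwarz inequality and L\'evy's continuity theorem, and the same lemma yields the identity of indiscernibles. The other implication comes from the compactness of the sphere. The proof needs no moment assumption and covers unbounded base metrics.
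\end{abstract}

\section{Introduction}

Slicing turns a divergence $D$ between distributions on the line into a divergence on $\R^d$, by averaging over projections. Adding Gaussian noise to each projection was proposed in~\cite{RR} as a privacy mechanism. Rakotomamonjy et al.~\cite{RABG} studied this construction for a general $D$. Their main result has two parts: the construction preserves the metric axioms (their Theorem~1), and it metrizes weak convergence when $D$ does (their Theorem~2).

The difficulty lies in the second part, because a small average over directions gives no immediate information on any given direction. In~\cite{RABG} this step is delegated to Nadjahi et al.~\cite[Theorem~1]{N20}, and the noise is then removed by L\'evy's continuity theorem. The method of~\cite{N20} goes back to~\cite{N19} and is reused in~\cite{NRH}. It extracts a subsequence whose characteristic functions converge almost everywhere. It then reduces to compactly supported test functions, mollifies them, rewrites their integrals in Fourier variables, applies dominated convergence, and removes the mollifier. The converse implication is proved in~\cite{N20} only for bounded $D$. This hypothesis is absent from~\cite{RABG} and was added in the later version~\cite{ARBG}.

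A second approach controls the tails through finitely many directions. For the sliced Wasserstein distance, Bayraktar and Guo~\cite{BG} obtain moment bounds in this way, and deduce convergence in every direction from a Lipschitz estimate. Cholaquidis and Hern\'andez-Banadik~\cite{CH}, in a related problem, obtain tightness from a basis of directions and apply Prokhorov's theorem.

Our proof uses neither mollification nor a tightness argument. We keep the subsequence extraction of~\cite{N19,N20} and, like~\cite{BG}, show that no direction is exceptional. One application of the Cauchy--Schwarz inequality is enough for this. The single use of L\'evy's theorem that~\cite{RABG} needs in any case then finishes the proof. For the converse we follow one bad direction at each index instead of integrating, so $D$ need not be bounded.

The tools are classical. Inequality~\eqref{eq:inc} below is the usual increment inequality for positive definite functions. The fact that almost everywhere convergence of characteristic functions to a characteristic function suffices is also old: it follows from the convergence theorem of Raikov and Yoshizawa (see~\cite{Y}). We prove what we need of both. The contribution is the shorter route, which also establishes the theorem without the boundedness hypothesis.

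Section~\ref{sec:prelim} fixes the notation and states the two textbook facts that we use. Section~\ref{sec:topo} contains the whole proof. Section~\ref{sec:scope} discusses the hypotheses, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notations.}
We write $\cP(\R^d)$ for the Borel probability measures on $\R^d$ and $\cP_p(\R^d)$ for those with a finite $p$-th moment. The sphere $\Sd$ carries its uniform probability measure $u_d$. Weak convergence, meaning convergence of the integrals of all bounded continuous functions, is written $\mu_k\Rightarrow\mu$. The characteristic function $\varphi_\mu(\xi)=\int e^{i\xi^\top x}\,d\mu(x)$ is continuous and equals $1$ at the origin.

\paragraph{Gaussian Smoothed Sliced Divergence.}
Fix $\sigma\ge0$ and let $\cN_\sigma=\cN(0,\sigma^2)$, with $\cN_0=\delta_0$. For $u\in\Sd$, the \emph{slice} $\mu^u$ is the law of $u^\top X+Z$, where $X\sim\mu$ and $Z\sim\cN_\sigma$ are independent. This is the measure $\mathcal{R}_u\mu*\cN_\sigma$ of~\cite{RABG}. By independence,
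\begin{equation}\label{eq:slice}
\varphi_{\mu^u}(t)=e^{-\sigma^2t^2/2}\,\varphi_\mu(tu),\qquad t\in\R.
\end{equation}

\begin{definition}
For a base divergence $D:\cP(\R)\times\cP(\R)\to[0,\infty]$ and $p\in[1,\infty)$, set
\[
\G^p(\mu,\nu)=\int_{\Sd}D^p(\mu^u,\nu^u)\,du_d(u),
\]
and let $\G$ be the $p$-th root of this quantity.
\end{definition}

As in~\cite{N20,RABG}, the definition presupposes a measurable integrand. We evaluate $D$ only on slices. Hence, if $D$ is defined only on $\cP_p(\R)$, the proofs apply unchanged to measures in $\cP_p(\R^d)$.

\paragraph{Weak Convergence.}
We use two standard facts~\cite[Chapter~2]{vdV}.
\begin{itemize}
\item \emph{L\'evy's theorem.} For probability measures $\eta_k,\eta$ on $\R^m$, we have $\eta_k\Rightarrow\eta$ if and only if $\varphi_{\eta_k}(\xi)\to\varphi_\eta(\xi)$ for every $\xi\in\R^m$.
\item \emph{Slutsky's lemma.} If $X_k\to X$ in law and $u_k\to u$ are deterministic vectors, then $u_k^\top X_k\to u^\top X$ in law.
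\end{itemize}
Adding the independent noise multiplies all characteristic functions by the same factor. Therefore
\begin{equation}\label{eq:slutsky}
\mu_k\Rightarrow\mu\ \text{ and }\ u_k\to u\qquad\text{imply}\qquad \mu_k^{u_k}\Rightarrow\mu^u .
\end{equation}

\section{Theoretical Properties}

Throughout, $d\ge1$, $\sigma\ge0$ and $p\in[1,\infty)$ are arbitrary.

\subsection{Topology}\label{sec:topo}

Both theorems rest on the following lemma.

\begin{lemma}\label{lem}
Let $\mu_k,\mu\in\cP(\R^d)$. If $\mu_k^u\Rightarrow\mu^u$ for $u_d$-almost every $u$, then $\mu_k\Rightarrow\mu$.
\end{lemma}

\begin{proof}
By~\eqref{eq:slice} and polar coordinates, $\varphi_{\mu_k}\to\varphi_\mu$ Lebesgue almost everywhere on $\R^d$. For any $\eta\in\cP(\R^d)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:inc}
|\varphi_\eta(\xi+h)-\varphi_\eta(\xi)|^2\le\int|e^{ih^\top x}-1|^2\,d\eta(x)=2-2\re\varphi_\eta(h).
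\end{equation}
Fix any $\xi\in\R^d$. For almost every $h$, the convergence $\varphi_{\mu_k}\to\varphi_\mu$ holds both at $h$ and at $\xi+h$. For such an $h$, applying~\eqref{eq:inc} to $\mu_k$ and to $\mu$ yields
\[
\limsup_{k\to\infty}|\varphi_{\mu_k}(\xi)-\varphi_\mu(\xi)|\le 2\sqrt{2-2\re\varphi_\mu(h)} .
\]
Letting $h\to0$ through such values shows that $\varphi_{\mu_k}(\xi)\to\varphi_\mu(\xi)$. L\'evy's theorem concludes.
\end{proof}

We begin with the metric axioms.

\begin{theorem}[{\cite[Theorem~1]{RABG}}]\label{thm:metric}
On $\cP(\R^d)$:
\begin{enumerate}
\item $\G$ is non-negative, and it is symmetric if $D$ is;
\item if $D$ vanishes exactly on pairs of equal measures, so does $\G$;
\item if $D$ satisfies the triangle inequality, so does $\G$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item 1 is immediate, and item 3 is Minkowski's inequality in $L^p(u_d)$. For item 2, clearly $\G(\mu,\mu)=0$. If $\G(\nu,\mu)=0$, then $\nu^u=\mu^u$ for almost every $u$, and Lemma~\ref{lem} for the constant sequence $\mu_k=\nu$ gives $\nu=\mu$.
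\end{proof}

Now let $D$ metrize the weak topology, that is, let $D$ be a metric on $\cP(\R)$ inducing this topology. By~\eqref{eq:slutsky}, the integrand of $\G^p$ is then continuous in $u$. We need only two properties of $D$, the second of which follows from the triangle inequality:
\begin{itemize}
\item[(A)] if $D(\alpha_k,\alpha)\to0$, then $\alpha_k\Rightarrow\alpha$;
\item[(B)] if $\alpha_k\Rightarrow\alpha$ and $\beta_k\Rightarrow\alpha$, then $D(\alpha_k,\beta_k)\to0$.
\end{itemize}

\begin{theorem}[{\cite[Theorem~2]{RABG}}]\label{thm:weak}
Suppose that $D$ metrizes the weak topology or, more generally, satisfies \emph{(A)} and \emph{(B)}. Then, for $\mu_k,\mu\in\cP(\R^d)$,
\[
\G^p(\mu_k,\mu)\to0\qquad\text{if and only if}\qquad\mu_k\Rightarrow\mu .
\]
The ``only if'' part uses only \emph{(A)}, and the ``if'' part uses only \emph{(B)}.
\end{theorem}

\begin{proof}
Put $f_k(u)=D^p(\mu_k^u,\mu^u)$, so that $\G^p(\mu_k,\mu)=\int f_k\,du_d$.

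Suppose that $\int f_k\,du_d\to0$. Every subsequence has a further subsequence along which $\sum_k\int f_k\,du_d<\infty$, and hence $f_k\to0$ almost everywhere. By (A) and Lemma~\ref{lem}, $\mu_k\Rightarrow\mu$ along this further subsequence. It follows that the whole sequence converges weakly to $\mu$.

Suppose that $\mu_k\Rightarrow\mu$ but $\int f_k\,du_d>\varepsilon>0$ along a subsequence. For these $k$, choose $u_k$ with $f_k(u_k)>\varepsilon$. As the sphere is compact, we may assume that $u_k\to u$. By~\eqref{eq:slutsky}, both $\mu_k^{u_k}$ and $\mu^{u_k}$ converge weakly to $\mu^u$. Then (B) gives $f_k(u_k)\to0$, a contradiction.
\end{proof}

This completes the proof of the main result.

\subsection{Scope of the statements}\label{sec:scope}

Nothing in this subsection is used above.

\begin{remark}[The power $p$]
The triangle inequality is printed in~\cite{RABG} for $\G^p$. It is proved there, and stated in~\cite{ARBG}, for the root $\G$, as in Theorem~\ref{thm:metric}. The root is necessary. For the Wasserstein distance $D=W_p$ we have $\G^p(\delta_x,\delta_y)=c\|x-y\|^p$ with $c>0$, which violates the triangle inequality when $p>1$. If $D^p$ itself satisfies the triangle inequality, then so does $\G^p$, by integration.
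\end{remark}

\begin{remark}[Other noises]
The proofs use only that the characteristic function of the noise is non-zero almost everywhere. Both theorems therefore hold for Laplace or uniform noise as well.
\end{remark}

\paragraph{Divergences that are not metrics.}
A divergence is sometimes said to metrize weak convergence in the looser sense that
\begin{equation}\label{eq:loose}
D(\alpha_k,\alpha)\to0\quad\text{if and only if}\quad\alpha_k\Rightarrow\alpha .
\end{equation}
This contains (A), so the ``only if'' part of Theorem~\ref{thm:weak} holds. If $D$ is also bounded, as in~\cite{ARBG,N20}, the ``if'' part holds by the argument of~\cite{N20}: $f_k\to0$ pointwise by~\eqref{eq:slutsky} and~\eqref{eq:loose}, and bounded convergence applies. Under~\eqref{eq:loose} alone, however, the ``if'' part is false.

\begin{proposition}\label{prop:counter}
Let $d\ge2$. There are a finite symmetric divergence $D$ satisfying~\eqref{eq:loose} and Dirac masses $\mu_k\Rightarrow\mu$ such that $\G^p(\mu_k,\mu)=\infty$ for all $k$.
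\end{proposition}

\paragraph{The Wasserstein case.}
The distance $W_p$ metrizes a finer convergence. In $\cP_p(\R^m)$, we have $W_p(\eta_k,\eta)\to0$ if and only if
\begin{equation}\label{eq:villani}
\eta_k\Rightarrow\eta\quad\text{and}\quad\limsup_{k\to\infty}\int\|x\|^p\,d\eta_k\le\int\|x\|^p\,d\eta ;
\end{equation}
see~\cite[Definition~6.8 and Theorem~6.9]{V}. The corresponding statement is known (see~\cite{BG} for $\sigma=0$, and the discussion after Theorem~2 in~\cite{ARBG}). It follows quickly from Theorem~\ref{thm:weak}.

\begin{proposition}\label{prop:wass}
Let $D=W_p$ and $\mu_k,\mu\in\cP_p(\R^d)$. Then $\G^p(\mu_k,\mu)\to0$ if and only if $W_p(\mu_k,\mu)\to0$.
\end{proposition}

Both propositions are proved in the appendix.

\section{Conclusion}\label{sec:concl}

The metric and topological properties of Gaussian smoothed sliced divergences follow from two observations. An increment inequality carries the convergence of characteristic functions from almost every frequency to every frequency. The compactness of the sphere prevents weakly convergent measures from having slices that stay apart. These replace the appeal to the theory of unsmoothed sliced divergences and remove the need for a bounded base metric. The sample complexity, projection complexity and noise-level estimates of~\cite{RABG} are separate results, which we have not addressed.

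\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:counter}}

Let $\rho(\alpha,\beta)$ be the supremum of $|\int g\,d(\alpha-\beta)|$ over all $1$-Lipschitz functions $g:\R\to[-1,1]$. This is the bounded Lipschitz metric, which induces the weak topology~\cite[Section~11.3]{Du}. Set $w(\alpha)=1+m^{-2}$ if $\alpha=\cN(m,\sigma^2)$ with $m\neq0$, and $w(\alpha)=1$ for every other $\alpha$. Define
\[
D(\alpha,\beta)=\rho(\alpha,\beta)\,\min\{w(\alpha),w(\beta)\}.
\]
This divergence is finite and symmetric. It satisfies~\eqref{eq:loose} because $\rho(\alpha,\beta)\le D(\alpha,\beta)\le w(\beta)\rho(\alpha,\beta)$.

Take a unit vector $v$, and let $\mu=\delta_v$ and $\mu_k=\delta_{(1-1/k)v}$ for $k\ge2$. If $m=u^\top v\ne0$, the slices $\mu^u$ and $\mu_k^u$ are $\cN(m,\sigma^2)$ and $\cN((1-1/k)m,\sigma^2)$. Both have weight at least $m^{-2}$. Testing with $g=\sin$, and using $\cos\ge1/2$ on $[-1,1]$, we get
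\[
D(\mu_k^u,\mu^u)\ge\frac{e^{-\sigma^2/2}}{m^2}\,\bigl|\sin m-\sin\bigl((1-1/k)m\bigr)\bigr|\ge\frac{e^{-\sigma^2/2}}{2k|m|}.
\]
The left side is continuous in $u$ on $\{m\neq0\}$, hence measurable. Under $u_d$, the variable $m$ has a density proportional to $(1-m^2)^{(d-3)/2}$, which is bounded below near $0$. So $|m|^{-p}$ is not integrable, and $\G^p(\mu_k,\mu)=\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:wass}}

Projecting a coupling of $\mu_k$ and $\mu$, and adding the same noise to both coordinates, gives $W_p(\mu_k^u,\mu^u)\le W_p(\mu_k,\mu)$. This proves the ``if'' part.

Conversely, let $\G^p(\mu_k,\mu)\to0$. Since $W_p$ satisfies (A), Theorem~\ref{thm:weak} gives $\mu_k\Rightarrow\mu$. The function
\[
H(x)=\int_{\Sd}\E|u^\top x+Z|^p\,du_d(u)
\]
is continuous and at most $2^{p-1}(\|x\|^p+\E|Z|^p)$. By Jensen's inequality and rotation invariance,
\[
H(x)\ge\int_{\Sd}|u^\top x|^p\,du_d(u)=c\|x\|^p\qquad\text{with } c>0 .
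\]
For $\eta\in\cP_p(\R^d)$, the number $(\int H\,d\eta)^{1/p}$ is the $L^p(u_d)$ norm of $u\mapsto W_p(\eta^u,\delta_0)$. The triangle inequalities for $W_p$ and for this norm give
\[
\Bigl|\Bigl(\int H\,d\mu_k\Bigr)^{1/p}-\Bigl(\int H\,d\mu\Bigr)^{1/p}\Bigr|\le\G(\mu_k,\mu),
\]
so $\int H\,d\mu_k\to\int H\,d\mu$. Since $H-c\|\cdot\|^p$ is continuous and non-negative, weak convergence gives
\[
\liminf_{k\to\infty}\int\bigl(H(x)-c\|x\|^p\bigr)\,d\mu_k\ge\int\bigl(H(x)-c\|x\|^p\bigr)\,d\mu .
\]
Subtracting, we obtain the moment condition in~\eqref{eq:villani}. Hence $W_p(\mu_k,\mu)\to0$. \qed

\end{document}
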